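# Is Word Error Cost Special in the Bayes Decision Rule?

Claude

*Autonomous unpublished manuscript*

**Abstract**—In string recognition, the Bayes decision rule for word error cost minimizes the expected Levenshtein distance over all word strings. The known distribution-free dominance conditions for this rule only use that the cost is an integer-valued metric. This work examines whether word error cost offers more. It is shown that every Bayes decision problem with finitely many classes and a metric cost is reproduced by word error cost, up to a scale factor and an arbitrarily small relative error, provided the strings are long and the vocabulary is large enough. The classes are relabeled by strings in such a way that, for every posterior distribution, no string of any length has appreciably lower risk than the best class. One relabeling serves a whole bounded range of insertion and deletion weights, and the cost may depend on the weight in any way that shortest paths permit. The posteriors can be given bigram form, with a prior that has zero entries. As consequences, the possible values of the Bayes risk for given pairwise costs are determined in the limit of large scale, and the worst-case loss from decoding and scoring with different rational weights is shown to equal their ratio. Rational costs with strict triangle inequalities can be reproduced exactly up to scale, whereas a ten-class example shows that Bayes risks in general cannot.

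**Index Terms**—Statistical pattern recognition, Bayes decision rule, cost/loss function, edit distance, median string.

## 1 INTRODUCTION

The Bayes decision rule depends on a posterior distribution and on a cost function. In automatic speech recognition (ASR) and other string recognition tasks, the cost of interest is the number of word errors, while the usual decision is the string of maximum posterior probability (MAP). Schlüter, Nussbaum-Thom, and Ney [11] derived conditions under which the two decisions coincide or are close. Their conditions hold for every integer-valued metric cost. They concluded by suggesting that word error cost, together with local context dependence, might lead to more specific properties.

In this work, the room for such properties is delimited. Every finite decision problem with a metric cost is shown to occur as a word error problem, up to scale and an arbitrarily small relative error. This requires a large vocabulary and long strings, and it remains true for bigram posteriors whose prior may have zero entries. The main difficulty is that the Bayes rule may choose *any* string, including strings of probability zero that combine parts of the likely ones. All of these have to be controlled, for all posteriors at once.

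Section 2 introduces the notation and discusses earlier work. In Section 3, the main result is proven for a range of edit weights simultaneously, and its consequences for Bayes decisions are derived. Section 4 treats bigram posteriors and the extent to which the error can be removed.

## 2 BAYES DECISION RULE

Consider a finite set \(\mathcal C\) of \(M\ge2\) classes, a metric cost \(\mathcal L\), and a posterior distribution \(p(c)=p(c|x)\). The observation \(x\) is dropped from the notation. The posterior risk and the Bayes risk are

\[
R(u)=\sum_c p(c)\,\mathcal L(u,c),\qquad R^*=\min_{u\in\mathcal C}R(u).
\]

A randomized decision is a distribution \(\mu\) on \(\mathcal C\), with cost \(\mathcal L(\mu,c)=\sum_u\mu(u)\mathcal L(u,c)\). By the minimax theorem, for any numbers \(D_c\) and \(\theta>0\),

\[
\exists\mu\ \forall c:\ D_c\ge\theta\,\mathcal L(\mu,c)
\quad\Longleftrightarrow\quad
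\forall p:\ \sum_c p(c)D_c\ge\theta R^*. \tag{1}
\]

For strings, let \(d_\gamma\) be the minimum cost of an alignment in which a match costs 0, a substitution costs 1, and an insertion or deletion costs \(\gamma\ge1/2\). This is a metric [12]. Word error cost is \(d_1\), and \(2d_{1/2}\) is the distance based on longest common subsequences. If class \(c\) is represented by a string \(W_c\), define

\[
\widetilde R(y)=\sum_c p(c)\,d_\gamma(y,W_c),\qquad \widetilde R^*=\min_y\widetilde R(y).
\]

Here and below, \(y\) ranges over all strings of any length and over any words. A minimizer will be called a *Bayes string*.

In ASR, this minimization is approximated using lists or lattices [4], [9], [13]. Its exact form is the median string problem, which is NP-hard [6]. The difference between a list and the full string space is substantial. Take \(M\) equally probable strings, each obtained from one string without repeated words by substituting a new word at a different position. Their pairwise cost is 2 and the best of them has risk \(2-2/M\), but the common source has risk 1. Hence, knowing all pairwise costs can leave the Bayes risk undetermined by a factor of almost two.

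The closest earlier work concerns pairwise costs. Andoni et al. [1] found complete bipartite graph metrics within the edit distance, and Bhattacharya et al. [3] gave isometric embeddings of Hamming space with constant rate. Khot and Naor [7] and Krauthgamer and Rabani [8] exploited the low cost of cyclic shifts to bound the distortion of embeddings into \(\ell_1\) from below. The sharp order of the logarithm of this distortion was obtained in [10] and its companion papers, using trees of rows indexed by translations in a group. That row structure is also used in Lemma 5 below. None of these works controls the strings outside the constructed family, as is required for the Bayes rule.

## 3 EDIT COST FUNCTIONS

In the following, a relabeling of classes by strings is constructed which preserves the Bayes decision problem.

### 3.1 The Realization Principle

A *cost graph* is a finite connected multigraph \((\mathcal C,E)\) without loops. Each edge \(e\) carries nonnegative integers \((\sigma_e,\iota_e)\ne(0,0)\), to be thought of as numbers of substitutions and of insertions or deletions. Its length is

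\[
\ell_e=\sigma_e+\gamma\,\iota_e\ \ge\ 1/2,
\]

and \(\mathcal L_\gamma\) denotes the resulting shortest path metric.

Every integer-valued metric arises from a complete graph with \(\iota_e=0\), and other metrics are covered by rational approximation and scaling. Also, every finite set of strings defines a cost graph with \(\mathcal L_\gamma=d_\gamma\), by taking one edge per alignment. Thus, cost graphs include every dependence on \(\gamma\) that edit costs can have.

**Theorem 1.** *Assume a cost graph, \(\Gamma\ge1\), and \(0<\varepsilon<1\). Then there are an integer \(\lambda\ge1\) and strings \(W_c\), \(c\in\mathcal C\), of a common length \(N\), such that the following holds for every \(\gamma\in[1/2,\Gamma]\). For all classes \(u,c\),*

\[
d_\gamma(W_u,W_c)\le(1+\varepsilon)\,\lambda\,\mathcal L_\gamma(u,c). \tag{2}
\]

*For every string \(y\), there is a distribution \(\mu_y\) on \(\mathcal C\), depending on \(y\) and \(\gamma\), with*

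\[
d_\gamma(y,W_c)\ge(1-\varepsilon)\,\lambda\,\mathcal L_\gamma(\mu_y,c)\qquad\forall c\in\mathcal C. \tag{3}
\]

*If the integer \(\Phi\) bounds all edge lengths and the diameter at \(\gamma=\Gamma\), one can achieve*

\[
\log N=O\big(\log(2|E|)\,(\Phi\log M+\log(|E|\Gamma/\varepsilon))\big).
\]

In other words, every string can be replaced by a randomized choice among the original classes which is almost as good, whichever class is true. Given the \(M\) costs \(d_\gamma(y,W_c)\), a suitable \(\mu_y\) is found by linear programming. For \(y=W_u\), (3) forces \(\mu_y(u)=1\), so that

\[
d_\gamma(W_u,W_c)\ge(1-\varepsilon)\,\lambda\,\mathcal L_\gamma(u,c). \tag{4}
\]

The proof has three parts. The classes are placed in an integer lattice whose additional points are useless as decisions (Lemma 3). The lattice is mapped to a finite cyclic group. This group is then represented by strings, first for single edges and then for unions of edge sets (Lemmas 4 and 5). The index \(\gamma\) is omitted, and none of the strings constructed depends on it.

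Two elementary properties of the edit cost are needed first.

**Lemma 1.** *Let \(y'\) result from \(y\) by removing its first \(j\) and then its last \(k\) words, as far as they exist. If \(|P|=j\) and \(|P'|=k\), then \(d(y',z)\le d(y,PzP')\) for every string \(z\).*

**Proof.** By induction and symmetry, it suffices to remove one word at the front. The case of an empty \(y\) is clear. Otherwise, for words \(v,v'\), the first column of an optimal alignment gives

\[
d(vy',v'z)\ge\min\{d(y',z),\ \gamma+d(y',v'z),\ \gamma+d(vy',z)\}.
\]

By the triangle inequality, each term is at least \(d(y',z)\). □

In particular, common prefixes and suffixes do not change the cost. A *separator* will be a string of distinct new words.

**Lemma 2.** *Let \(D=\sum_{j=0}^k d(u_j,v_j)\), and let \(S_1,\dots,S_k\) be separators of length greater than \(2D\), sharing no words with each other or with the strings \(u_j,v_j\). Then*

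\[
d(u_0S_1u_1\cdots S_ku_k,\ v_0S_1v_1\cdots S_kv_k)=D.
\]

**Proof.** The cost is at most \(D\). Hence, an optimal alignment leaves at most \(2D\) words of the first string unmatched. Each \(S_j\) therefore contains a word matched to its unique copy. Cut the alignment at these matches and apply Lemma 1 to each piece. □

Let \(\delta_c\in\mathbb Z^{\mathcal C}\) be the unit vector of class \(c\). Orient the edges arbitrarily, and set \(\partial e=\delta_u-\delta_v\) for an edge from \(u\) to \(v\). On real vectors with coordinate sum zero, the transportation norm, cf. [2], is

\[
\|\xi\|=\min\Big\{\sum_e\ell_e|k_e|\ :\ k_e\in\mathbb R,\ \sum_ek_e\,\partial e=\xi\Big\}.
\]

**Lemma 3.** *For every integer vector \(\nu\) with coordinate sum 1, there is a distribution \(\mu\) with \(\|\nu-\delta_c\|\ge\mathcal L(\mu,c)\) for all \(c\).*

**Proof.** By convexity, \(\sum_cp(c)\|\nu-\delta_c\|\ge\|\nu-p\|\). Using (1), it suffices to show \(\|\nu-p\|\ge R^*\) for every posterior \(p\).

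Take an optimal flow \((k_e)\) for \(\nu-p\) with minimal support. The support is a forest. Otherwise, flow could be moved around a cycle, without increasing the cost, until one edge becomes empty.

On each component of the forest, including isolated vertices, \(\nu\) and \(p\) have the same sum. This sum is an integer, so a single tree \(\mathcal T\) carries all of the probability.

Choose a weighted median \(u\) of \(\mathcal T\), i.e., a vertex whose removal leaves components of probability at most \(1/2\), cf. [5]. For an edge \(e\) of \(\mathcal T\), let \(U_e\) be the side of \(e\) not containing \(u\). Since \(\nu(U_e)\) is an integer and \(p(U_e)\le1/2\),

\[
|k_e|=|\nu(U_e)-p(U_e)|\ge p(U_e).
\]

Hence, \(\|\nu-p\|\ge\sum_{e\in\mathcal T}\ell_e\,p(U_e)\). The right side is the expected distance from \(u\) within \(\mathcal T\), which is at least \(R(u)\ge R^*\). □

Now let \(K\) be the number of vectors \(\xi\in\mathbb Z^{\mathcal C}\) with \(\sum_c|\xi_c|\le8\Phi\), so that \(16\Phi<K\le(2M+1)^{8\Phi}\). Choose a prime \(Q\) with \(K<Q\le2K\). A uniformly random homomorphism \(h:\mathbb Z^{\mathcal C}\to\mathbb Z_Q\) maps each nonzero one of these vectors to zero with probability \(1/Q\). Therefore, \(h\) can be fixed such that

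\[
h(\xi)\ne0\qquad\text{whenever}\quad0<\sum_c|\xi_c|\le8\Phi. \tag{5}
\]

In particular, \(g_e=h(\partial e)\ne0\). For a nonempty edge set \(F\) and \(z\in\mathbb Z_Q\), define

\[
n_F(z)=\min\Big\{\sum_{e\in F}\ell_e|k_e|\ :\ k_e\in\mathbb Z,\ \sum_{e\in F}k_eg_e=z\Big\},
\qquad \hat n_F(z)=\min\{n_F(z),\Phi\}.
\]

Then \(n_F(z)\ge1/2\) for \(z\ne0\). For a disjoint union \(F=F_1\cup F_2\), we have

\[
n_F(z)=\min_s\,[\,n_{F_1}(z-s)+n_{F_2}(s)\,],\qquad
\hat n_F(z_1+z_2)\le\hat n_{F_1}(z_1)+\hat n_{F_2}(z_2). \tag{6}
\]

Strings \(f(a)\), \(a\in\mathbb Z_Q\), of a common length will be called a *\((\lambda,\kappa)\)-code for \(F\)*, with \(\kappa\ge1\), if two conditions hold for every \(\gamma\in[1/2,\Gamma]\):

- **(A)** For all \(a,b\), we have \(d(f(a),f(b))\le\kappa\lambda\,n_F(a-b)\).
- **(B)** For every string \(y\), there is a random element \(\beta\in\mathbb Z_Q\) such that \(d(y,f(a))\ge\kappa^{-1}\lambda\,\mathbb E\,\hat n_F(a-\beta)\) for all \(a\).

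**Lemma 4.** *A single edge \(e\) has a \((2,1)\)-code of length \(O(Q^2\Phi)\).*

**Proof.** Every element of \(\mathbb Z_Q\) has the form \(kg_e\). Let \(f(kg_e)\) consist of \(Q\) slots, indexed by \(\mathbb Z_Q\), with different separators of length \(2Q\Phi+1\) between them. The slots \(k+1,\dots,k+(Q-1)/2\) contain \(\mathtt 1^{\sigma_e+\iota_e}\), and the others contain \(\mathtt 0^{\sigma_e}\). Since \(2\gamma\ge1\), these two contents have distance \(\ell_e\).

Write \(|k|_Q\) for the cyclic distance from zero. The strings for \(k\) and \(k'\) differ in \(2|k-k'|_Q\) slots. Lemma 2 gives

\[
d\big(f(kg_e),f(k'g_e)\big)=2\ell_e|k-k'|_Q=2n_{\{e\}}\big((k-k')g_e\big),
\]

which proves (A).

For (B), define \(r(k)=d(y,f(kg_e))/(2\ell_e)\). The triangle inequality gives

\[
r(k)+r(k')\ge|k-k'|_Q.
\]

Set \(D=\Phi/\ell_e\le2\Phi\). For indices with \(r(k)\ge D\), (B) holds with any \(\beta\). If there are other indices, they have pairwise cyclic distance less than \(2D\). Represent them by integers within \(2D\) of one of them. Since \(4D<Q/2\), their cyclic distances equal their ordinary distances.

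The corresponding intervals \([k-r(k),\,k+r(k)]\) thus intersect pairwise and have a common point \(\tau\). Round \(\tau\) randomly to an adjacent integer \(j\) with mean \(\tau\). For each of these integers \(k\),

\[
\mathbb E|k-j|=|k-\tau|\le r(k).
\]

Hence, \(\beta=jg_e\) fulfills (B). □

**Lemma 5.** *Let \(f_1,f_2\) be \((\lambda,\kappa)\)-codes of length at most \(\Lambda\) for disjoint edge sets \(F_1,F_2\). Let \(0<\eta\le1\), and choose integers*

\[
B\ge4\lambda\Phi/\eta,\qquad T\ge8\Gamma Q(\Lambda+B)/(\eta\lambda).
\]

*Let \(S=s_1\cdots s_B\) and \(S'=s'_1\cdots s'_B\) be separators made of \(2B\) new words. Then the concatenations*

\[
f(a)=S\,\prod_{t=0}^{T-1}\big[\,f_1(a+t)\,S'\,f_2(-t)\,S\,\big] \tag{7}
\]

*form a \((T\lambda,(1+\eta)\kappa)\)-code for \(F=F_1\cup F_2\).*

**Proof.** Call the bracket in (7) row \(t\). For (A), assume \(a\ne b\), and let \(s\in\{0,\dots,Q-1\}\) attain the minimum in (6) for \(z=a-b\). Note that \(T>Q\). Align row \(t\) of \(f(a)\) with row \(t+s\) of \(f(b)\), for \(0\le t<T-s\). Each such pair costs at most

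\[
\kappa\lambda\,[\,n_{F_1}(a-b-s)+n_{F_2}(s)\,]=\kappa\lambda\,n_F(a-b).
\]

Inserting and deleting the remaining \(2s\) rows costs at most

\[
4\Gamma Q(\Lambda+B)\le\eta T\lambda/2\le\eta T\lambda\,n_F(a-b).
\]

This proves (A).

For (B), the random element has to be defined from \(y\) alone. For \(1\le i\le B\), call the occurrences of \(s_i\) and \(s'_i\) the *\(i\)-markers*. An *\(i\)-frame* consists of three successive \(i\)-markers reading \(s_i,s'_i,s_i\). The string \(f(a)\) has \(T\) such frames, one for each row.

Consider the \(j\)th \(i\)-frame of \(y\), for \(j\le T\). Take the two strings between its markers, and remove \(B-i\) words at the front and \(i-1\) words at the back of each. Call the results \(y_1,y_2\). Let \(\beta_1,\beta_2\) be the random elements given by (B) for \(y_1\) and \(f_1\), and for \(y_2\) and \(f_2\). Set \(\beta_{ij}=\beta_1+\beta_2\). If the frame does not exist, set \(\beta_{ij}=0\). Finally, let \(\beta=\beta_{ij}\) with \(i\) and \(j\) drawn independently and uniformly.

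Now fix \(a\) and an optimal alignment of \(y\) with \(f(a)\), of cost \(D\). Let \(m'_i\) and \(m''_i\) be the numbers of \(i\)-markers of \(f(a)\) and of \(y\), respectively, that are not matched to an equal word. Set \(m_i=m'_i+m''_i\). A substitution affects two words at cost 1, and an insertion or deletion affects one word at cost at least \(1/2\). Therefore,

\[
\sum_im_i\le2D. \tag{8}
\]

Call an \(i\)-frame of \(y\) *good* if its three markers are matched to those of one \(i\)-frame of \(f(a)\). A frame of \(f(a)\) can lack a good partner for only two reasons:

- One of its markers is unmatched. Each such marker affects at most two frames.
- An unmatched \(i\)-marker of \(y\) lies between the partners of its outer markers. Each such marker affects at most one frame.

Thus, there are at least \(T-2m'_i-m''_i\) good frames. Also, \(y\) contains at most \(T+m''_i\) copies of \(s'_i\), and hence at most that many \(i\)-frames. It follows that at least \(T-2m_i\) of its first \(T\) frames are good.

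Suppose frame \(j\le T\) is good and its partner belongs to row \(t\). By Lemma 1, (B), and (6), the part of the alignment inside this frame costs at least

\[
\begin{aligned}
d(y_1,f_1(a+t))+d(y_2,f_2(-t))
&\ge\kappa^{-1}\lambda\,\mathbb E\big[\hat n_{F_1}(a+t-\beta_1)+\hat n_{F_2}(-t-\beta_2)\big]\\
&\ge\kappa^{-1}\lambda\,\mathbb E\,\hat n_F(a-\beta_{ij}).
\end{aligned}
\]

The row index \(t\), which may depend on \(a\), has cancelled. For fixed \(i\), different good frames use disjoint parts of the alignment, apart from matched markers. Using \(\hat n_F\le\Phi\), we obtain

\[
D\ge\kappa^{-1}\lambda\Big(\sum_{j=1}^T\mathbb E\,\hat n_F(a-\beta_{ij})-2m_i\Phi\Big).
\]

Averaging over \(i\) and applying (8) leads to

\[
D\ge\kappa^{-1}T\lambda\,\mathbb E\,\hat n_F(a-\beta)-\frac{4\lambda\Phi}{B}D.
\]

The coefficient of the last term is at most \(\eta\), which proves (B). □

**Proof of Theorem 1.** Add parallel copies of edges until \(|E|=2^H\) with \(H\ge1\). Set \(\eta=1/\lceil2H/\varepsilon\rceil\). Combine the codes of Lemma 4 along a complete binary tree using Lemma 5, with the same \(B\) and \(T\) for all nodes of one level. The result is a \((\lambda,\kappa)\)-code \(f\) for \(E\), with \(\kappa=(1+\eta)^H\le1+\varepsilon\). Define

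\[
W_c=f(h(\delta_c)).
\]

A shortest path shows \(n_E(h(\delta_u)-h(\delta_c))\le\mathcal L(u,c)\), so (A) implies (2).

For (3), we show that every \(b\in\mathbb Z_Q\) has a distribution \(\mu^b\) with

\[
\hat n_E(h(\delta_c)-b)\ge\mathcal L(\mu^b,c)\qquad\forall c. \tag{9}
\]

If the left side equals \(\Phi\), the inequality holds for any distribution. For any other class \(c\), take integers \(k_e\) attaining \(n_E(h(\delta_c)-b)<\Phi\), and set

\[
\nu=\delta_c-\sum_ek_e\,\partial e.
\]

Then \(h(\nu)=b\), and \(\nu\) has coordinate sum 1. Since \(\sum_e|k_e|<2\Phi\), the absolute values of its coordinates sum to less than \(4\Phi\). By (5), \(\nu\) is therefore the same vector for all such classes \(c\). Moreover, \(n_E(h(\delta_c)-b)\ge\|\nu-\delta_c\|\), so Lemma 3 provides \(\mu^b\). Now (B) and (9) give (3) with \(\mu_y=\mathbb E\,\mu^\beta\).

For the length, choose \(B\) and \(T\) minimal. Each level replaces the ratio \(\Lambda/\lambda\) by at most \(2\Lambda/\lambda+12\Phi/\eta\). Hence, this ratio and every \(T\) are bounded by a fixed polynomial in \(|E|,Q,\Phi,\Gamma\), and \(1/\varepsilon\). The scale \(\lambda\) is twice a product of \(H\) such values of \(T\). With \(\log Q=O(\Phi\log M)\), the bound on \(N\) follows. □

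### 3.2 Bayes Decisions

**Corollary 1.** *For the strings of Theorem 1, every \(\gamma\in[1/2,\Gamma]\), and every posterior \(p\),*

\[
(1-\varepsilon)\lambda R^*\le\widetilde R^*\le(1+\varepsilon)\lambda R^*. \tag{10}
\]

*If \(y\) is a Bayes string, the randomized decision \(\mu_y\) has risk at most \(\frac{1+\varepsilon}{1-\varepsilon}R^*\). Assume further that \(u\) is a Bayes class with \(p(u)>0\), and that all other classes have risk at least \(R^*+\Delta\), with \(\Delta>0\). Then*

\[
\frac{d_\gamma(y,W_u)}{\lambda}\le2\varepsilon R^*\Big(\frac\Phi\Delta+\frac1{p(u)}\Big). \tag{11}
\]

**Proof.** Averaging (2) and (3) over \(p\) gives

\[
(1-\varepsilon)\sum_v\mu_y(v)R(v)\le\widetilde R(y)/\lambda\le(1+\varepsilon)R^*.
\]

This proves the first two statements. It also shows \((1-\varepsilon)(1-\mu_y(u))\le2\varepsilon R^*/\Delta\).

The numbers \(d(y,W_c)/\lambda-(1-\varepsilon)\mathcal L(\mu_y,c)\) are nonnegative, and their mean under \(p\) is at most \(2\varepsilon R^*\). The one for \(c=u\) is thus at most \(2\varepsilon R^*/p(u)\). With \(\mathcal L(\mu_y,u)\le\Phi(1-\mu_y(u))\), (11) follows. □

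### 3.3 Mismatched Edit Weights

The question of whether the cost function matters can now be answered sharply for two edit costs.

**Corollary 2.** *Assume rational weights \(1/2\le\gamma<\gamma'\), and let \(\rho=\gamma'/\gamma\).*

1. *Two rational metrics \(\mathcal L,\mathcal L'\) can be realized by \(d_\gamma,d_{\gamma'}\), respectively, in the sense of (2) and (3), with the same strings and scale and for every \(\varepsilon\), if and only if \(\mathcal L\le\mathcal L'\le\rho\mathcal L\).*
2. *Let a Bayes string for one weight be scored with the other. The supremum, over vocabularies and finitely supported posteriors, of its risk divided by the (nonzero) Bayes risk equals \(\rho\), in either direction.*

**Proof.** We have \(d_\gamma\le d_{\gamma'}\le\rho\,d_\gamma\). This gives necessity in the first statement and the upper bound in the second. For sufficiency, label the complete graph by

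\[
\sigma=\frac{\gamma'\mathcal L-\gamma\mathcal L'}{\gamma'-\gamma},\qquad
\iota=\frac{\mathcal L'-\mathcal L}{\gamma'-\gamma},
\]

clear denominators, and apply Theorem 1.

For the lower bound, take classes \(c_1,c_2,c_3,u,u'\) and a rational \(t\in(1,\rho)\). The following metrics fulfill the condition of the first statement.

| Pair | \(c_i,c_j\) | \(c_i,u\) | \(c_i,u'\) | \(u,u'\) |
|---|---|---|---|---|
| \(\mathcal L\) | \(2\) | \(1\) | \(t\) | \(t\) |
| \(\mathcal L'\) | \(2t\) | \(\rho\) | \(t\) | \(\rho\) |

For the uniform posterior on \(c_1,c_2,c_3\), the risks of \(c_i,u,u'\) are \(4/3,1,t\) under \(\mathcal L\), and \(4t/3,\rho,t\) under \(\mathcal L'\). The unique Bayes classes are \(u\) and \(u'\), respectively.

Move an arbitrarily small probability to \(u\) and \(u'\). By (11), as \(\varepsilon\to0\), the two Bayes strings lie within \(o(\lambda)\) of \(W_u\) and \(W_{u'}\), under both edit costs. By (2), (4), and (10), the two ratios come arbitrarily close to \(\rho/t\) and \(t\). Finally, let \(t\to1\) or \(t\to\rho\). □

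### 3.4 Range of the Bayes Risk

For a metric \(\mathcal L\) and a posterior \(p\), the triangle inequality suggests the lower bound

\[
R_{\rm low}=\min\Big\{\sum_cp(c)\varphi(c)\ :\ \varphi(c)+\varphi(c')\ge\mathcal L(c,c')\ \ \forall c,c'\Big\}.
\]

**Corollary 3.** *Assume word error cost. There is a sequence of string families and scales with*

\[
d_1(W_c,W_{c'})/\lambda\to\mathcal L(c,c')\quad\forall c,c',
\qquad \widetilde R^*/\lambda\to r,
\]

*if and only if \(R_{\rm low}\le r\le R^*\).*

**Proof.** Each \(W_c\) is an admissible decision, which gives \(r\le R^*\). The scaled costs from a Bayes string fulfill the constraints for \(\varphi\) up to a vanishing error, which gives \(r\ge R_{\rm low}\).

Conversely, let \(\varphi\) be optimal and \(t>0\). To the complete graph with lengths \(\mathcal L\), add a class \(o\) of probability zero, joined to each \(c\) by an edge of length \(\varphi(c)+t\). Distances within \(\mathcal C\) do not change. The distance from \(o\) to \(c\) is \(\varphi'(c)+t\), where

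\[
\varphi'(c)=\min_{c'}\,[\varphi(c')+\mathcal L(c',c)]\le\varphi(c).
\]

By the triangle inequality, \(\varphi'\) is feasible, and hence optimal. The enlarged problem therefore has Bayes risk \(\min\{R^*,R_{\rm low}+t\}\). Approximate its edge lengths by rationals, clear denominators, and apply Corollary 1. The value \(r=R_{\rm low}\) is obtained by letting \(t\to0\). □

### 3.5 Discussion

The relabeling leaves the posterior probabilities unchanged, so the MAP class becomes the MAP string. It also preserves, up to scale and tolerance, the risk of the MAP decision, the Bayes risk, and the cost profile around any reference class on which the criteria of [11] are based.

Consequently, consider any relation among these quantities which is invariant under scaling of the cost and preserved under limits. If it holds for word error cost with all vocabularies and posteriors, then it holds for every finite metric problem. In particular, Corollary 3 shows that the pairwise word errors within a list support no stronger bounds of this kind on the Bayes risk than \(R_{\rm low}\) and \(R^*\).

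A low word error *rate* alone does not change this. By Lemma 1, a common suffix of any length can be appended without affecting (2) and (3).

## 4 REFINEMENTS AND LIMITS

In this section, the structure of the posterior and the role of the tolerance \(\varepsilon\) are examined.

### 4.1 Local Context Dependence

The model of local context dependence in [11] has emission weights \(p_n\) and a position-independent bigram prior:

\[
p(w_1^N)\propto\prod_{n=1}^Np_n(w_n)\,p(w_n|w_{n-1}). \tag{12}
\]

**Theorem 2.** *Without the bound on \(N\), the strings of Theorem 1 can be chosen such that every posterior on them has the form (12). A single bigram prior, with zero entries, serves all these posteriors, and only \(p_1\) depends on the posterior.*

**Proof.** Carry out the construction with tolerance \(\varepsilon_0=\varepsilon/2\), after multiplying all edge labels by \(M\). Round all separator lengths up to multiples of \(M\), which Lemmas 4 and 5 permit. All slots, separators, and rows now have lengths divisible by \(M\). By induction, the alignments used for (A) only match words whose positions agree modulo \(M\).

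Let \(\lambda\) be the scale relative to the original graph. The choice of \(T\) ensures \(\Gamma M\le\varepsilon_0\lambda/8\).

Number the classes by \(j=0,\dots,M-1\), and let \(\#\) be a new word. For class \(c\) with number \(j\), form \(\#^jW_c\#^{M-j}\), and attach the tag \(n-j\bmod M\) to its \(n\)th word. Call the result \(Z_c\).

Choose the prior for the first word to be uniform, and let \(p(w|w')\) be uniform over all words whose tag exceeds that of \(w'\) by one modulo \(M\). For \(n\ge2\), let \(p_n\) be uniform over the \(n\)th words of the strings \(Z_c\). Let \(p_1\) give weight \(p(c)\) to the first word of \(Z_c\). In each position, these \(M\) words have different tags. Hence, a string of positive probability in (12) follows one \(Z_c\) throughout, and its probability is \(p(c)\).

It remains to verify (2) and (3). The alignments used for (A) respect the tags, and erasing tags cannot increase a cost. Removing the padding from one string costs at most \(\Gamma M\). Since nonzero values of \(\mathcal L\) are at least \(1/2\), this gives

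\[
(1-\varepsilon)\lambda\mathcal L(u,c)\le d(Z_u,Z_c)\le(1+\varepsilon)\lambda\mathcal L(u,c). \tag{13}
\]

By (1), it now suffices to show \(\widetilde R(y)\ge(1-\varepsilon)\lambda R^*\) for all \(y\) and \(p\), where \(\widetilde R\) refers to the strings \(Z_c\).

If \(p(u)\ge1/2\) for some \(u\), the triangle inequality gives

\[
\widetilde R(y)\ge\widetilde R(Z_u)+(2p(u)-1)\,d(y,Z_u)\ge\widetilde R(Z_u).
\]

This is the MAP dominance of [11], and the claim follows from (13). Otherwise, \(R^*\ge1/4\). Erasing tags, removing the padding, and using (10) then gives

\[
\widetilde R(y)\ge(1-\varepsilon_0)\lambda R^*-\Gamma M\ge(1-\varepsilon)\lambda R^*.\qquad\square
\]

### 4.2 Exact Costs

**Theorem 3.** *Let \(\mathcal L\) be a rational metric whose triangle inequalities are strict for all triples of distinct classes. For every \(0<\varepsilon<1\), there are a scale \(\lambda\) and strings of a common length which fulfill (3) for \(\gamma=1\), and for which*

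\[
d_1(W_u,W_v)=\lambda\,\mathcal L(u,v)\qquad\forall u,v.
\]

**Proof.** Scale \(\mathcal L\) to be integer valued, with all nonzero values at least \(2/\varepsilon\). Subtracting 1 from all nonzero values gives a metric \(\mathcal L^-\ge(1-\varepsilon/2)\mathcal L\). Let \(\Phi\) be its maximum. Apply Theorem 1 to \(\mathcal L^-\) with tolerance \(\varepsilon_0=\min\{\varepsilon/2,\,1/(M^2\Phi)\}\). For \(u\ne v\), the missing costs

\[
X_{uv}=\lambda\mathcal L(u,v)-d_1(W_u,W_v)
\]

are integers within \(\varepsilon_0\Phi\lambda\) of \(\lambda\). With \(m=\max X_{uv}\), we have

\[
\sum_{\{u,v\}}(m-X_{uv})\le M(M-1)\varepsilon_0\Phi\lambda\le(1-\varepsilon_0\Phi)\lambda\le m.
\]

Append \(m\) positions to the strings, each preceded by its own sufficiently long separator. For every pair \(\{u,v\}\), reserve \(m-X_{uv}\) positions in which \(u\) and \(v\), and no other pair of classes, receive the same word. In the unreserved positions, all classes receive different words.

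By Lemma 2, the cost for \(u,v\) increases by exactly \(X_{uv}\). By Lemma 1, (3) remains valid with the factor \((1-\varepsilon_0)(1-\varepsilon/2)\ge1-\varepsilon\). □

### 4.3 Necessity of the Tolerance

At the level of single word errors, the Levenshtein distance does have properties that general metrics lack.

**Theorem 4.** *Assume ten distinct strings in two groups of five, with word error cost \(\alpha\) between strings of different groups and \(\alpha'\) between strings of the same group. Then \(\alpha'\le2\alpha-1\). If \(\alpha'>\alpha\), there is a posterior on the ten strings for which none of them is a Bayes string.*

**Proof.** Common prefixes do not affect costs, so remove the longest prefix common to all ten strings. Partition the strings into two nonempty parts, such that strings in different parts have different first words. The empty string is treated as having a first word of its own.

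Some string \(w\) has at least three strings of the other group in the other part. This is clear if each group lies within one part. If one group meets both parts, take three strings of the other group from the same part, and choose \(w\) from the opposite part.

For each of these three strings \(z\), the first column of an optimal alignment with \(w\) costs 1. Removing it gives

\[
d_1(\bar w,\bar z)=\alpha-1,
\]

where the bar denotes removal of at most the first word. There are only two possibilities for \(\bar w\). Hence, two of the strings share the same \(\bar w\). Write them as \(z=t\bar z\) and \(z'=t'\bar z'\), with \(|t|,|t'|\le1\). Then

\[
\alpha'\le d_1(t,t')+d_1(\bar z,\bar z')\le1+2(\alpha-1).
\]

Now assume \(\alpha'>\alpha\). The string \(y=t\bar w\) fulfills

\[
d_1(y,w)\le1,\qquad d_1(y,z)\le\alpha-1,\qquad d_1(y,z')\le\alpha.
\]

Give \(z\) and \(z'\) probability \(q\) each, and give \(w\) probability \(1-2q\). At \(q=1/3\), the risk of \(w\) is \(2\alpha/3\), and each of the other nine strings has risk at least \((\alpha+\alpha')/3\). Thus, \(w\) is still the best of the ten for \(q\) slightly larger than \(1/3\). For such \(q\),

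\[
\widetilde R(y)-\widetilde R(w)\le1-3q<0.\qquad\square
\]

The metric with costs 1 between the groups and 2 within them is therefore not a word error cost at any scale. Hence, strictness cannot be dropped from Theorem 3. The metric with costs 2 and 3 is an exact word error cost up to scale by Theorem 3, but none of its exact realizations reproduces all of its Bayes risks.

## 5 CONCLUSIONS AND OUTLOOK

In this work, the Bayes decision rule for word error cost was shown to contain the Bayes decision rule for every finite metric cost, up to scale and an arbitrarily small relative error. The result covers the minimization over all strings, holds for all posteriors simultaneously, and extends to a bounded range of edit weights. Neither a low word error rate nor the bigram form of the posterior restricts it. The tolerance cannot be removed in general.

The construction uses a large scale \(\lambda\), a vocabulary that grows with the problem, and, for local context dependence, a prior with zero entries. It therefore leaves room for stronger results on the Bayes decision rule which assume few word errors per utterance, a small vocabulary, or a prior bounded away from zero. The shortest string length that suffices for (2) and (3) also remains to be determined.
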